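# The interaction in a covariance matrix, averaged over coordinate systems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Van Emden defined the complexity $C_1$ of a covariance matrix as a maximum of interaction over coordinate systems. He suggested that much complexity should also mean much interaction, and much work for Jacobi's block iteration, in an *average* coordinate system. We determine how far this is true. Throughout, the matrix is real and positive definite of order $n$, interaction is that of a normal vector, and averages are taken with Haar measure. No condition is placed on the eigenvalues.

In chapter 1 we place $C_1$ in a family of complexities $C_\beta$. In chapter 2 we show that the average interaction between $r\ge2$ classes of $l$ variables each lies between $(1-2/l)\,C_{1-1/r}$ and $C_{1-1/r}$. There is a corresponding result for unequal classes. For two large halves, the average therefore measures $C_{1/2}$ and not $C_1$.

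In chapter 3 there are two classes, of sizes $l$ and $m$. The average interaction is at least $2lm/((n-1)(n+2))$ times the maximum, and this constant is best possible for every $l$ and $m$. For equal halves the constant is at least $4/9$ and tends to $1/2$. The best constant in a lower bound by $C_1$, however, is then asymptotic to $1/n$. Finally, we find the average work of Jacobi's iteration on two equal halves up to absolute constants.

## 1. AVERAGE INTERACTION AND COMPLEXITY

### 1.1. INTRODUCTION

Let $V$ be real, symmetric and positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, where $n\ge2$. A prime denotes transposition and $|V|$ the determinant. For a subspace $W$ we write $V_W=U'VU$, where the columns of $U$ are an orthonormal basis of $W$.

Choose an orthonormal coordinate system and divide its axes into $r\ge2$ classes of sizes $n_1,\dots,n_r$, spanning $W_1,\dots,W_r$. For a normal vector with covariance matrix $V$, the interaction between the classes is
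$$R=\tfrac12\Big(\sum_{j=1}^r\ln|V_{W_j}|-\ln|V|\Big).$$
For two classes this is their mutual information. For classes of one variable each, van Emden [6, section 3.3] found that its maximum over coordinate systems is
$$C_1=\frac n2\ln\frac{\operatorname{tr}(V)/n}{|V|^{1/n}}.$$
We shall work with this complexity, and not with the quadratic expression that he goes on to substitute for it.

In his concluding remark [6, section 3.6.4] he proposed to average over coordinate systems. We write $\bar R$ for the mean of $R$ under Haar measure on the orthogonal group. His inequalities (3.31) and (3.32) show that little interaction makes Jacobi's iteration fast. To support the remark one needs bounds from below, both for $\bar R$ and for the work.

Two kinds of result are available. Bloomfield and Watson [1] and Knott [10] found the exact maximum of $R$ for two classes, but this bounds the average only from above.

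The average itself is known in the limit $n\to\infty$, up to $o(n)$, for suitably convergent sequences of spectra. This goes back to Newman's work on Lyapunov exponents [12]. Çakmak, Müller and Fleury [2] give related formulas for mutual information. Recently Li [11] treated Haar-rotated covariance matrices with spectrum in a fixed interval $[\epsilon,1]$, and reported numerical errors of order $1/n$ in the limiting formulas.

The function of the eigenvalues that appears below is the one suggested by this limit theory. Our contribution is that it is an exact upper bound for every $n$, and that its *relative* error has a bound independent of the spectrum. An error $o(n)$ would not suffice here, because the extreme cases have only one or two exceptional eigenvalues.

### 1.2. COMPLEXITY OF ORDER $\beta$

For $0<\beta<1$ put
$$C_\beta=\frac1{2(1-\beta)}\ \min_{t>0}\ \sum_{i=1}^n\ln\frac{(1-\beta)\lambda_i+\beta t}{\lambda_i^{1-\beta}\,t^{\beta}}.$$
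This is the Rényi divergence of order $\beta$ of $N(0,V)$ from the nearest distribution $N(0,tI)$. It tends to $C_1$ as $\beta\to1$. In particular,
$$C_{1/2}=\min_{t>0}\sum_i\ln\frac{\lambda_i+t}{2\sqrt{\lambda_it}}.$$

Neither $R$ nor $C_\beta$ changes when $V$ is multiplied by a positive number. From now on we take $V$ to be diagonal, let the subspaces be random, and write $x_i=\ln\lambda_i$.

## 2. THE AVERAGE INTERACTION AS A FUNCTION OF THE EIGENVALUES

### 2.1. THE CONTRIBUTION OF ONE CLASS

Let $W$ be a uniformly distributed subspace of dimension $d$, where $1\le d\le n-1$. Put
$$\alpha=d/n,\qquad Y=\ln|V_W|-\alpha\ln|V|.$$
Then $2R$ is the sum of the quantities $Y$ belonging to the classes. We shall compare $EY$ with
$$K=2\alpha C_{1-\alpha}=\min_s\sum_i g(x_i-s),\qquad g(y)=\ln(\alpha e^y+1-\alpha)-\alpha y .$$

The function $g$ has $g''>0$ and $g(0)=g'(0)=0$, and it grows linearly in both directions. The minimizing $s$ is therefore unique and depends smoothly on $x$. At this $s$, the numbers
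$$f_i=\frac{\alpha\lambda_i}{\alpha\lambda_i+(1-\alpha)e^s}$$
satisfy
$$\sum_if_i=d,\qquad \frac{\partial K}{\partial x_i}=f_i-\alpha. \tag{2.1}$$

By the Cauchy–Binet formula, $|V_W|$ is a linear combination of the products of $d$ eigenvalues with distinct indices. Its coefficients are almost surely positive. The derivatives of $\ln|V_W|$ with respect to the $x_i$ thus lie in $(0,1)$ and have sum $d$. We may differentiate under the expectation, and their means $p_i$ satisfy
$$0<p_i<1,\qquad\sum_ip_i=d,\qquad\frac{\partial\,EY}{\partial x_i}=p_i-\alpha. \tag{2.2}$$

The $p_i$ are the eigenvalues of the mean orthogonal projection on $V^{1/2}W$. Their approximation by expressions of the form $f_i$ has been studied by Dereziński, Liang, Liao and Mahoney [4] and by Dereziński and Rebrova [5], with errors depending on a stable rank. We need a comparison without an error term.

### 2.2. AVERAGING OVER A PLANE ROTATION

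The ratio $f_i/(\lambda_i(1-f_i))$ does not depend on $i$. The corresponding ratio for the $p_i$ turns out to be monotone.

**LEMMA 2.1**

*Let $\tau_i=p_i/(\lambda_i(1-p_i))$. If $\lambda_i\ge\lambda_j$, then $\tau_i\le\tau_j$.*

PROOF. For this proof, number the two indices 1 and 2. Rotate $W$ in the plane of the first two axes through an independent uniform angle $\phi$. This does not change its distribution.

Fix the original $W$ and $\lambda_3,\dots,\lambda_n$. We claim that, after a shift of $\phi$, the rotated subspace has
$$|V_W|=D_0\cos^2\phi+D_1\sin^2\phi,\qquad D_0=L_1(\lambda_1)L_2(\lambda_2),\quad D_1=L_2(\lambda_1)L_1(\lambda_2). \tag{2.3}$$
Here $L_h(\lambda)=a_h+b_h\lambda$, for $h=1,2$, is non-zero and has non-negative coefficients that do not depend on $\lambda_1,\lambda_2$.

Suppose first that $d\le n-2$, and let $u_i'$ be the rows of $U$. The matrix $S=\sum_{i\ge3}\lambda_iu_iu_i'$ is almost surely invertible, and
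$$|V_W|=|S|\cdot|I+\operatorname{diag}(\lambda_1,\lambda_2)\,\Gamma|,\qquad \Gamma=(u_i'S^{-1}u_j)_{i,j\le2}.$$
The rotation acts on $\Gamma$ by conjugation. If $\mu_1,\mu_2$ are its eigenvalues, its diagonal elements become $\mu_1\cos^2\phi+\mu_2\sin^2\phi$ and $\mu_2\cos^2\phi+\mu_1\sin^2\phi$. This gives (2.3) with $L_h(\lambda)=|S|^{1/2}(1+\mu_h\lambda)$.

If $d=n-1$, let $\nu$ be a unit normal to $W$. Then $|V_W|=|V|\sum_i\nu_i^2/\lambda_i$. This gives (2.3) with
$$L_1(\lambda)=\lambda,\qquad L_2(\lambda)=\lambda_3\cdots\lambda_n\Big(\nu_1^2+\nu_2^2+\lambda\sum_{i\ge3}\nu_i^2/\lambda_i\Big).$$
In both cases $a_1+a_2>0$ and $b_1+b_2>0$ almost surely.

By a classical integral, the mean over $\phi$ of the logarithm of (2.3) is $2\ln\frac12(\sqrt{D_0}+\sqrt{D_1})$. Let $\pi_1,\pi_2$ be its derivatives with respect to $x_1,x_2$, so that $E\pi_i=p_i$. We have
$$\pi_1=\frac{\lambda_1}{\sqrt{D_0}+\sqrt{D_1}}\Big(\frac{b_1\sqrt{D_0}}{L_1(\lambda_1)}+\frac{b_2\sqrt{D_1}}{L_2(\lambda_1)}\Big),$$
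and $1-\pi_1$ is the same expression with $a_h$ in place of $\lambda_1b_h$.

Put $\omega_h=\sqrt{L_h(\lambda_1)L_h(\lambda_2)}$. The numbers $\sqrt{D_0}/L_1(\lambda_1)$ and $\sqrt{D_1}/L_2(\lambda_1)$ are in the ratio $\omega_2:\omega_1$. Hence
$$\frac{\pi_1}{\lambda_1(1-\pi_1)}=\frac{b_1\omega_2+b_2\omega_1}{a_1\omega_2+a_2\omega_1}.$$
Both $\sqrt{D_0}+\sqrt{D_1}$ and this right-hand side are symmetric in $\lambda_1,\lambda_2$. Therefore
$$\lambda_2\,\pi_1(1-\pi_2)=\lambda_1\,\pi_2(1-\pi_1). \tag{2.4}$$

By (2.4), $\pi_1$ is an increasing function of $\pi_2$, and the function does not depend on $W$. Chebyshev's association inequality gives $E\pi_1\pi_2\ge p_1p_2$. Taking means in (2.4), we find for $\lambda_1\ge\lambda_2$ that
$$\lambda_1p_2-\lambda_2p_1=(\lambda_1-\lambda_2)\,E\pi_1\pi_2\ge(\lambda_1-\lambda_2)\,p_1p_2 .$$
This is the inequality $\tau_1\le\tau_2$. ∎

### 2.3. AN UPPER BOUND

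**THEOREM 2.1**

*We have $EY\le K$. Equivalently, every real positive definite $V$ satisfies*
$$E\ln|V_W|\le\ln|\alpha V+(1-\alpha)I| .$$

PROOF. There is a number $\tau$ such that $f_i=\lambda_i\tau/(1+\lambda_i\tau)$ for all $i$. On the other hand $p_i=\lambda_i\tau_i/(1+\lambda_i\tau_i)$, and $\tau_1\le\dots\le\tau_n$ by Lemma 2.1. So $f_i-p_i$ is non-negative up to some index and non-positive after it.

These differences have sum zero. With $x_0$ chosen at the change of sign,
$$\sum_ix_i(f_i-p_i)=\sum_i(x_i-x_0)(f_i-p_i)\ge0 .$$
By (2.1) and (2.2), $K-EY$ is therefore non-decreasing along every ray from $x=0$. It vanishes at $x=0$, which proves the first form.

The second form says that $EY\le\sum_ig(x_i)$. Since $EY$ is unchanged when $V$ is rescaled, the two forms are equivalent. ∎

The theorem leaves little room. For $n=2$ it gives equality, since both $EY$ and $K$ equal $2\ln\cosh\frac14(x_1-x_2)$.

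It is false for complex subspaces. With $n=2$ and eigenvalues tending to $(1,0)$, the complex mean of $\ln|V_W|$ tends to $-1$, while the bound $K+\alpha\ln|V|$ tends to $-2\ln2$.

It is reversed if the mean is taken before the logarithm. The inequality $\ln Ee^Y\ge K$ is the known capacity bound for a coefficient of a real-rooted polynomial (see Gurvits and Leake [8]).

### 2.4. A LOWER BOUND

For the other direction we use a negative moment of $|V_W|$, which is a single integral. Formula (2.6) below is a form of Carlson's integral for Dirichlet averages [3].

**THEOREM 2.2**

*We have*
$$EY\ge\Big(1-\frac2{\min(d,n-d)}\Big)K .$$

PROOF. Evaluating the normal integral over $W$ in polar coordinates shows that $|V_W|^{-1/2}$ is the mean of $(u'Vu)^{-d/2}$ over the unit sphere of $W$. Let $u$ now be uniform on the unit sphere of $\mathbb R^n$, and put $q=u'Vu$. Then
$$E|V_W|^{-1/2}=Eq^{-d/2},\qquad|\alpha e^yV+(1-\alpha)I|^{-1/2}=E(\alpha e^yq+1-\alpha)^{-n/2}. \tag{2.5}$$
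The second identity is the same formula, applied to the whole space.

Put $G(y)=\sum_ig(x_i+y)$ and $Z=\int e^{-ng(y)/2}\,dy$. The second identity in (2.5) reads
$$e^{-G(y)/2}=|V|^{\alpha/2}\,E\big[q^{-d/2}e^{-ng(y+\ln q)/2}\big].$$
Integrating over $y$ and using the first identity, we obtain
$$Ee^{-Y/2}=\frac1Z\int e^{-G(y)/2}\,dy. \tag{2.6}$$

Scale $V$ so that the minimizing $s$ is zero, and hence $G(0)=K$. Put
$$a_i=\frac{f_i}{\alpha},\qquad b_i=\frac{1-f_i}{1-\alpha},\qquad\theta=\Big(\frac1n\sum_i\sqrt{a_ib_i}\Big)^2 .$$
The $a_i$ and the $b_i$ both have arithmetic mean 1, so $0<\theta\le1$. Using $\sum f_i=d$, we compute
$$G'(y)=\alpha(1-\alpha)(e^y-1)\sum_i\frac{a_ib_i}{f_ie^y+1-f_i},\qquad g'(y)=\frac{\alpha(1-\alpha)(e^y-1)}{\alpha e^y+1-\alpha}.$$

The denominators in the sum add up to $n(\alpha e^y+1-\alpha)$. The Cauchy–Schwarz inequality therefore gives $G'(y)/g'(y)\ge n\theta$ for $y\ne0$. Integrating from 0 in either direction, and then using the convexity of $g$, we get
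$$G(y)\ge K+n\theta g(y)\ge K+ng(\theta y).$$
Thus (2.6) is at most $e^{-K/2}/\theta$. By Jensen's inequality,
$$EY\ge-2\ln Ee^{-Y/2}\ge K+2\ln\theta .$$

It remains to bound $\theta$. Let $A=-\sum\ln a_i$ and $B=-\sum\ln b_i$. The inequality between the arithmetic and geometric means gives $A\ge0$, $B\ge0$ and $\ln\theta\ge-(A+B)/n$. Since $g(x_i)=-\alpha\ln a_i-(1-\alpha)\ln b_i$, we also have
$$K=\alpha A+(1-\alpha)B\ge\min(d,n-d)\,\frac{A+B}n .$$
Hence $\ln\theta\ge-K/\min(d,n-d)$. ∎

**THEOREM 2.3**

*Let there be $r\ge2$ classes, of sizes $n_j=\alpha_jn$, and let $l$ be the smallest size. Then*
$$\Big(1-\frac2l\Big)\sum_j\alpha_jC_{1-\alpha_j}\ \le\ \bar R\ \le\ \sum_j\alpha_jC_{1-\alpha_j}.$$
*For no choice of sizes can the upper bound be multiplied by a constant less than 1.*

PROOF. Add Theorems 2.1 and 2.2 over the classes, noting that $\min(n_j,n-n_j)\ge l$.

For the last statement take eigenvalues $(\lambda,1,\dots,1)$. Then $|V_W|=1+(\lambda-1)\xi$, where $\xi$ has a beta distribution. As $\lambda\to\infty$, we have $EY=(1-\alpha)\ln\lambda+O(1)$, while $K\le g(\ln\lambda)=(1-\alpha)\ln\lambda+O(1)$. ∎

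The lower bound says nothing when $l\le2$. The bounds of the next chapter apply to two classes of any size.

## 3. TWO CLASSES

### 3.1. THE CONTRIBUTIONS OF PAIRS OF EIGENVALUES

Let the classes span $W$ and $W^\perp$, of dimensions $l\le m$ with $l+m=n$. Put
$$c=\frac{2lm}{(n-1)(n+2)} .$$
Let $P$ be the orthogonal projection on $W$, and let $J=2P-I$. The block-diagonal part of $V$ is $D=\frac12(V+JVJ)$. By Jacobi's identity for complementary minors,
$$2R=\ln|D|-\ln|V|=\ln\big(|V_W|\,|(V^{-1})_W|\big). \tag{3.1}$$

The element $P_{11}$ has the beta distribution with parameters $l/2$ and $m/2$. So $\sum_{j>1}P_{1j}^2=P_{11}(1-P_{11})$ has mean $lm/(n(n+2))$. By symmetry,
$$EJ_{ij}^2=2c/n\qquad(i\ne j). \tag{3.2}$$

The complexity $C_1$ of the pair of eigenvalues $\lambda_i,\lambda_j$, taken by itself, is
$$\delta_{ij}=\ln\frac{\lambda_i+\lambda_j}{2\sqrt{\lambda_i\lambda_j}}=\ln\cosh\frac{x_i-x_j}2 .$$
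We write $\Delta=\sum_{i<j}\delta_{ij}$.

**LEMMA 3.1**

*For every $W$,*
$$\sum_{i<j}J_{ij}^2\,\delta_{ij}\le R\le\frac12\sum_{i<j}J_{ij}^2\,(e^{2\delta_{ij}}-1).$$
*Hence $\bar R\ge(2c/n)\Delta$, and the ratio of the two sides tends to 1 as a non-scalar $V$ tends to $I$.*

PROOF. The Golden–Thompson inequality [7, 13] states that $\operatorname{tr}e^{F+H}\le\operatorname{tr}(e^Fe^H)$ for symmetric $F$ and $H$. It gives
$$\operatorname{tr}e^{-tD}\le\sum_{i,j}J_{ij}^2\,e^{-t(\lambda_i+\lambda_j)/2}.$$
The matrix $(J_{ij}^2)$ is doubly stochastic. With $\ln a=\int_0^\infty(e^{-t}-e^{-ta})\,dt/t$ we therefore find
$$\ln|D|\ge\sum_{i,j}J_{ij}^2\ln\frac{\lambda_i+\lambda_j}2,\qquad\text{while}\qquad\ln|V|=\sum_{i,j}J_{ij}^2\ln\sqrt{\lambda_i\lambda_j}.$$
Subtraction gives the lower bound.

For the upper bound, apply $\ln a\le a-1$ to the eigenvalues of $V_W(V^{-1})_W$, which are positive. By (3.1),
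$$2R\le\operatorname{tr}(PVPV^{-1})-l=\sum_{i,j}P_{ij}^2\Big(\frac{\lambda_i}{\lambda_j}-1\Big)=\sum_{i<j}J_{ij}^2\,(e^{2\delta_{ij}}-1).$$
The statements about $\bar R$ follow from (3.2). ∎

### 3.2. AVERAGE INTERACTION AND MAXIMUM INTERACTION

Bloomfield and Watson [1] and Knott [10] proved that, for $l\le n/2$, the maximum of $|V_W|\,|(V^{-1})_W|$ over subspaces of dimension $l$ is
$$\prod_{j=1}^l\frac{(\lambda_j+\lambda_{n+1-j})^2}{4\lambda_j\lambda_{n+1-j}}.$$
By (3.1), the maximum interaction is thus $R_{\max}=\sum_{j\le l}\delta_{j,n+1-j}$. The next theorem is a converse in the mean to their inequality.

**THEOREM 3.1**

*For two classes of sizes $l$ and $m$,*
$$\bar R\ge\frac{2lm}{(n-1)(n+2)}\,R_{\max}.$$
*The constant is best possible for every $l$ and $m$.*

PROOF. By Lemma 3.1 it suffices to show that $\Delta\ge\frac n2R_{\max}$. Write $L=\ln\cosh$ and $j^*=n+1-j$. For $j\le n/2$ put $y_j=\frac12(x_j-x_{j^*})$, so that $\delta_{jj^*}=L(y_j)$.

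For $i<j\le n/2$, the convexity of $L$ gives
$$\begin{aligned}\delta_{ij^*}+\delta_{ji^*}+\delta_{ij}+\delta_{j^*i^*}&\ge2L\Big(\frac{y_i+y_j}2\Big)+2L\Big(\frac{y_i-y_j}2\Big)\\&=2\ln\frac{\cosh y_i+\cosh y_j}2\ \ge\ L(y_i)+L(y_j).\end{aligned}$$
If $n$ is odd and $h$ is the middle index, then likewise
$$\delta_{jh}+\delta_{hj^*}\ge2L(y_j/2)=\ln\frac{1+\cosh y_j}2\ge\frac12L(y_j).$$
Every pair of indices has now been used once, and each $L(y_j)$ has received total weight $n/2$. So $\Delta\ge\frac n2\sum_{j\le n/2}L(y_j)\ge\frac n2R_{\max}$.

For sharpness take eigenvalues $(e^\varepsilon,1,\dots,1,e^{-\varepsilon})$ and let $\varepsilon\to0$. Then $R_{\max}\sim\varepsilon^2/2$ and $\Delta\sim n\varepsilon^2/4$. Lemma 3.1 gives $\bar R\sim c\,\varepsilon^2/2$. ∎

For $l=m$, the constant is $1/2$ at $n=2$, has its minimum $4/9$ at $n=4$, and then increases to $1/2$.

The same example has $C_{1/2}\sim\varepsilon^2/4$. For $l=m$ it therefore gives
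$$\frac{\bar R}{C_{1/2}}\to2c=1-\frac{n-2}{(n-1)(n+2)}. \tag{3.3}$$
Thus the relative error $4/n$ that Theorem 2.3 allows for equal halves has the right order.

### 3.3. AVERAGE INTERACTION AND THE COMPLEXITY $C_1$

Van Emden's expectation about interaction is correct, but a factor of order $n$ may be lost.

**THEOREM 3.2**

*For two classes, $(2c/n)\,C_1\le\bar R\le C_1$. The constant on the right is best possible, and the one on the left cannot exceed $1/(n-1)$. In particular, for $l=m$,*
$$\frac n{n+2}\cdot\frac1{n-1}\ \le\ \inf\frac{\bar R}{C_1}\ \le\ \frac1{n-1},$$
*where the infimum is over non-scalar $V$.*

PROOF. Differentiation gives
$$\sum_ix_i\frac{\partial C_1}{\partial x_i}=\frac12\sum_{i<j}(x_i-x_j)\frac{\lambda_i-\lambda_j}{\operatorname{tr}V},\qquad\sum_ix_i\frac{\partial\Delta}{\partial x_i}=\frac12\sum_{i<j}(x_i-x_j)\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}.$$
The second sum dominates the first term by term. Both functions vanish at $x=0$, so $\Delta\ge C_1$. Lemma 3.1 now gives the lower bound. The upper bound follows from (3.1), because $|D|\le(\operatorname{tr}(D)/n)^n$ and $\operatorname{tr}D=\operatorname{tr}V$.

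For eigenvalues $(\lambda,1,\dots,1)$ we have
$$2R=\ln\frac{(1+(\lambda-1)P_{11})\,(1+(\lambda-1)(1-P_{11}))}{\lambda},$$
so that $\bar R=\frac12|\ln\lambda|+O(1)$. As $\lambda\to\infty$, $C_1=\frac12(n-1)\ln\lambda+O(1)$. As $\lambda\to0$, $C_1=\frac12|\ln\lambda|+O(1)$. These two limits prove the statements about the constants. ∎

### 3.4. THE AVERAGE PERFORMANCE OF JACOBI'S ITERATION

Jacobi's block iteration multiplies the error by $I-D^{-1}V$. The non-zero eigenvalues of this matrix lie in $(-1,1)$ and occur in pairs of opposite sign [6, section 3.6.2]. Let $\rho$ be its spectral radius.

Asymptotically, $N=1/\ln(1/\rho)$ cycles reduce the error by a factor $e$; we put $N=0$ if $\rho=0$. The ratio of the extreme eigenvalues of $D^{-1}V$ is $k_W=(1+\rho)/(1-\rho)$. The elementary inequalities $2(1-\rho)/(1+\rho)\le\ln(1/\rho)\le(1-\rho)/\rho$ give
$$\tfrac12(k_W-1)\le N\le\tfrac12k_W. \tag{3.4}$$

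Let $k=\lambda_1/\lambda_n$ be the condition number of $V$, and put
$$M=\max\Big(\frac{\operatorname{tr}V}{n\lambda_n},\ \frac{\lambda_1\operatorname{tr}V^{-1}}n\Big).$$

**THEOREM 3.3**

*For two classes of any size, $Ek_W\ge1+2c(M-1)$, and*
$$EN\ \ge\ c\,(M-1)\ \ge\ c\,\big(\sqrt k\;e^{C_1/n}-1\big).$$
*For $l=m$ we also have $EN\le30M$. For $l=m$ and fixed $k$, the infimum of $Ek_W$ over matrices with condition number $k$ tends to $\sqrt k$ as $n\to\infty$.*

PROOF. Because $JVJ=2D-V$, the number $k_W$ is the largest eigenvalue of $V^{-1}JVJ$. In terms of the operator norm,
$$k_W=\|V^{1/2}JV^{-1/2}\|^2\le k .$$
Hence $JVJ\preceq k_WV$ and, by inversion, $JV^{-1}J\preceq k_WV^{-1}$. Take the last diagonal element of the first inequality and the first diagonal element of the second:
$$k_W\ge1+\sum_jJ_{nj}^2\Big(\frac{\lambda_j}{\lambda_n}-1\Big),\qquad k_W\ge1+\sum_jJ_{1j}^2\Big(\frac{\lambda_1}{\lambda_j}-1\Big).$$
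By (3.2), $Ek_W\ge1+2c(M-1)$. Moreover,
$$M^2\ge k\,\frac{\operatorname{tr}V}n\cdot\frac{\operatorname{tr}V^{-1}}n\ge k\,e^{2C_1/n}.$$
With (3.4), this proves the lower bounds.

Now let $l=m$, and let $Q_1,Q_2$ be the two halves of the columns of a Haar orthogonal matrix. Then $J$ is distributed as $Q_1Q_2'+Q_2Q_1'$, and the two terms have the same distribution. With $F=V^{1/2}Q_1$ and $H=Q_2'V^{-1/2}$ we get $Ek_W\le4E\|FH\|^2$.

Let $X$ be an independent $l\times l$ matrix of standard normal variables, with polar decomposition $X=OS$. The factor $O$ is Haar distributed and independent of $S$. Also $ES=\gamma I$, where $\gamma$ is the mean of a randomly chosen singular value of $X$. That singular value has second moment $l$ and fourth moment $l(2l+1)$. Hölder's inequality gives $\gamma^2\ge l^2/(2l+1)\ge l/3$.

Since $FOH$ is distributed as $FH$, Jensen's inequality yields $\gamma^2E\|FH\|^2\le E\|FXH\|^2$. For fixed $F$ and $H$, the Chevet–Gordon inequality [9, Proposition 10.1] states that
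$$E\|FXH\|\le\|F\|\,\|H\|_2+\|F\|_2\,\|H\|,$$
where $\|\cdot\|_2$ is the Frobenius norm. By the Gaussian Poincaré inequality, the variance of $\|FXH\|$ is at most $\|F\|^2\|H\|^2$. Its second moment is therefore at most
$$3\|F\|^2\|H\|_2^2+2\|F\|_2^2\|H\|^2.$$

We have $\|F\|^2\le\lambda_1$ and $\|H\|^2\le1/\lambda_n$, while $E\|F\|_2^2=(l/n)\operatorname{tr}V$ and $E\|H\|_2^2=(l/n)\operatorname{tr}V^{-1}$. So $E\|FXH\|^2\le5lM$. It follows that $Ek_W\le60M$, and $EN\le30M$ by (3.4).

For the last statement take eigenvalues $(\sqrt k,1,\dots,1,1/\sqrt k)$, and let $e_1,e_n$ be the first and last coordinate vectors. Both $V$ and $JVJ$ are the identity on the orthogonal complement of $e_1,e_n,Je_1,Je_n$. So $k_W$ is a continuous function of the Gram matrix of these four vectors. It equals $\sqrt k$ when they are orthonormal.

By (3.2), $EJ_{1n}^2=2c/n$ and $EJ_{11}^2=EJ_{nn}^2=2/(n+2)$. The Gram matrix thus tends to the identity in probability. As $k_W\le k$, we have $Ek_W\to\sqrt k$. The general lower bound $1+2c(\sqrt k-1)$ has the same limit. ∎

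### 3.5. CONCLUDING REMARK

For equal halves and large $n$, the average interaction is governed by $C_{1/2}$ and the average work by $M$. The complexity $C_1$ bounds both from below, as van Emden expected, but it determines neither.

One constant is left undetermined in the comparison with $C_{1/2}$. By Theorem 2.3 and (3.3), the infimum of $\bar R/C_{1/2}$ for equal halves lies between $1-4/n$ and $n^2/((n-1)(n+2))$. We expect the second value to be the true one, but we have not proved this.
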